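# A Short Proof of Posterior Consistency for Asset Pricing Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simoni (2009) estimates the pricing functional of the Lucas (1978) model by a Tikhonov regularized Gaussian posterior distribution, built from an estimated operator. We give a short proof of its consistency and of the rates for its mean and variance, under the regularity, identification and sampling conditions used in the original proof. One operator identity replaces the term-by-term perturbation analysis.

The rate announced there for the posterior distribution itself does not account for the posterior spread, and we show that it is false for some priors. We prove the bound with the missing term restored. When the smoothing bias is at most of the order of the regularization parameter, we characterize the priors for which the announced rate holds. We also verify the sampling conditions for boundary-corrected kernel estimators, with smooth positive densities on a cube and a restricted range of bandwidths.

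**JEL codes:** C11, C14, G12.

**Keywords:** Euler Equation, Tikhonov Regularization, Estimated Operator, Posterior Consistency, Posterior Spread.

## 1 Introduction

This paper gives a short proof that the regularized posterior distribution of an asset pricing functional is consistent. In the model of Lucas (1978), the price is a function of the state of the economy and solves a linear integral equation. Simoni (2009) estimates the operator of this equation, puts a Gaussian prior on the price function, and stabilizes the posterior by a Tikhonov scheme. The main result of that paper is its Theorem 3, together with its Corollary 1. It asserts that this posterior concentrates at the true function and gives a speed of convergence.

The original proof compares the posterior mean with the one that would be computed if the operator were known. It splits the error into ten terms and treats them by resolvent expansions. The argument for the variance is only outlined.

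We do not make this comparison. The errors in the mean and in the variance are governed by two random operators, and a single identity between them controls both. It reduces the problem to the classical Tikhonov bias for the true operator. The whole argument is in Sections 5.1–5.3. It uses the spectral theorem and a subset of the stochastic bounds used in the original proof. It assumes no commutativity and no link between the prior and the operator.

One part of the original theorem cannot be proved as printed. Its rate for the posterior distribution comes from a Chebyshev inequality in which the trace of the posterior variance is replaced by its norm. That norm is then given a rate that was derived only for individual smooth directions. We show by a counterexample that the resulting claim is false. We therefore prove the consistency statement and the rates for the mean and variance in full, and the rate for the distribution with an additional trace term. We then give conditions on the prior under which the printed rate holds. They are also necessary when the smoothing bias is at most of the order of the regularization parameter, as it is for the bandwidth chosen in Simoni (2009).

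Regularized posteriors are developed further by Florens and Simoni (2012a, 2012b), for general inverse problems and for instrumental regression. For a known operator, the decomposition into bias, variance and spread is standard; see Knapik *et al.* (2011), Agapiou *et al.* (2013) and Agapiou and Mathé (2014). The closest analysis in this line is Mathé (2019), who treats non-commuting operators through a link condition and operator interpolation. Trabs (2018) allows an unknown operator, using product priors and a testing argument.

Two ideas in our proof come from other fields. The identity for the posterior variance is the Joseph form of the Kalman covariance update; see Bucy and Joseph (1968). Bounding the product of an empirical resolvent and a regularized population operator is a familiar device in kernel ridge regression; see Caponnetto and De Vito (2007) and Guo *et al.* (2017). Our contribution is to combine them, so that the estimated operator and the noise covariance are handled in one step.

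Section 2 describes the model and the assumptions. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Asset Pricing Model and Bayesian Experiment

### 2.1 The Euler Equation

The state $\{Y_t\}$ is a stationary Markov process in $\mathbb R^n$. We write $\pi$ for its marginal density and $f$ for the density of $(Y_t,Y_{t+1})$. We work in the real Hilbert space $\mathcal X=L^2_\pi$. A star always denotes the adjoint in $\mathcal X$, also for estimated operators. For self-adjoint operators, $A\le A'$ means that $A'-A$ is positive semi-definite.

Given the stochastic discount factor $M$, let
$$K\phi(x)=\mathbb E\big[M(Y_t,Y_{t+1})\phi(Y_{t+1})\mid Y_t=x\big].$$
As in Simoni (2009), $K$ is Hilbert–Schmidt and $\|K\|<1$. If $b\in\mathcal X$ is the dividend function, the true pricing functional $p_*$ solves
$$p_*=K(b+p_*).\tag{1}$$

From a sample $y_1,\dots,y_{T+1}$ one computes a bounded estimator $\hat K$, using a kernel of order $\rho\ge2$ and a bandwidth $h$. Put
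$$H=K^*(I-K),\qquad \hat H=\hat K^*(I-\hat K),\qquad \hat R=\hat K^*\hat Kb,\qquad \hat\Sigma_T=\frac{\sigma^2}{T}\hat K^*\hat K,$$
where $\sigma^2$ is a known constant. The error $U$ is defined by
$$\hat R=\hat Hp_*+U.\tag{2}$$

### 2.2 Regularized Posterior Distribution

The prior is Gaussian, with mean $p_0$ and trace-class covariance operator $\Omega_0$. For $\alpha>0$ let
$$A_\alpha=\Omega_0\hat H^*(\alpha I+\hat\Sigma_T+\hat H\Omega_0\hat H^*)^{-1}.$$
The *regularized posterior distribution* $\mu_\alpha^{\mathcal F}$ is the Gaussian measure with mean and variance
$$\hat p_\alpha=p_0+A_\alpha(\hat R-\hat Hp_0),\qquad \Omega_{\alpha,R}=\Omega_0-A_\alpha\hat H\Omega_0 .$$
We write $B=H\Omega_0^{1/2}$, $\hat B=\hat H\Omega_0^{1/2}$ and $S=B^*B$. The first two assumptions are Assumptions 6 and 7 of Simoni (2009).

**Assumption 1** *There is $\delta_*\in\mathcal X$ such that $p_*-p_0=\Omega_0^{1/2}\delta_*$.*

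**Assumption 2** *The operator $B$ is injective.*

The third lists the stochastic bounds that we need. The symbols $O_p$ and $o_p$ refer to the sampling probability under $p_*$.

**Assumption 3** *As $T\to\infty$,*
$$\|U\|^2=O_p(T^{-1}),\qquad \|\hat\Sigma_T\|=O_p(T^{-1}),\qquad \|\hat B^*\hat B-S\|^2=O_p(T^{-1}+h^{2\rho}).$$

These bounds are inputs of the original proof (Simoni, 2009, Section 8.2). The first is immediate under the Gaussian sampling distribution adopted there, in which $U$ is centered with trace-class covariance $\sigma^2K^*K/T$. The second says that the estimate of this covariance has the same order. The third is quoted there from a working version of Darolles *et al.* (2011). The original proof also uses a rate for $\hat B\hat B^*-BB^*$, which we do not need. Section 3.2 derives Assumption 3 from primitive conditions.

## 3 Asymptotic Analysis

### 3.1 Consistency and Speed of Convergence

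The tuning parameters satisfy
$$\alpha\to0,\qquad h\to0,\qquad \alpha^2T\to\infty.\tag{3}$$
Let $\tau=\alpha+h^\rho$ and define the deterministic operators
$$W_\tau=(I+S/\tau)^{-1},\qquad V_\tau=\Omega_0^{1/2}W_\tau\Omega_0^{1/2}.\tag{4}$$
The first is the Tikhonov residual operator of $B$. The trace of the second is $\tau$ times the *net posterior spread* of Agapiou and Mathé (2014).

**Theorem 1** *Let Assumptions 1–3 and (3) hold.*

*(i) $\int\|p-p_*\|^2\,d\mu_\alpha^{\mathcal F}(p)\to0$ in probability. In particular, $\mu_\alpha^{\mathcal F}$ converges weakly, in probability, to the point mass at $p_*$.*

*(ii) If moreover $\delta_*\in\mathcal R(S^{\beta/2})$ for some $0<\beta\le2$, then for every positive sequence $\varepsilon_T$,*
$$\varepsilon_T^2\;\mu_\alpha^{\mathcal F}\{p:\|p-p_*\|\ge\varepsilon_T\}=O_p\Big(\tau^\beta+\frac1{\alpha T}+\operatorname{tr}V_\tau\Big),$$
*and $\operatorname{tr}V_\tau\to0$.*

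An exponent $\beta>2$ is to be replaced by $2$, as in Simoni (2009). The next statement treats the two moments separately, and is proved first.

**Corollary 1** *Let Assumptions 1–3 and (3) hold, and let $0<\beta\le2$.*

*(i) $\|\hat p_\alpha-p_*\|\to0$ in probability. If $\delta_*\in\mathcal R(S^{\beta/2})$, then*
$$\|\hat p_\alpha-p_*\|^2=O_p\Big(\tau^\beta+\frac1{\alpha T}\Big).$$

*(ii) $\|\Omega_{\alpha,R}\|\le\operatorname{tr}\Omega_{\alpha,R}=O_p(\operatorname{tr}V_\tau)=o_p(1)$. If $\Omega_0^{1/2}\phi\in\mathcal R(S^{\beta/2})$, then $\|\Omega_{\alpha,R}\phi\|^2=O_p(\tau^\beta)$.*

We have $\tau^\beta\le\alpha^\beta(1+h^\rho/\alpha)^2\le2\alpha^\beta+2\alpha^{\beta-2}h^{2\rho}$. These bounds therefore imply both rates in Corollary 1 of Simoni (2009), and the remaining terms there can be dropped.

### 3.2 Sampling Conditions for the Kernel Estimator

Let $C$ denote a generic constant.

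**Assumption 4**

*(i) The process is strictly stationary and takes values in a compact cube $\mathcal Y\subset\mathbb R^n$. The density $f$ is positive and $\rho$ times continuously differentiable on $\mathcal Y^2$, and $M$ is bounded.*

*(ii) The kernel $L_h(x,u)$ on $\mathcal Y^2$ vanishes for $|x-u|>Ch$. It is $n$ times continuously differentiable in $x$, with $|\partial_x^kL_h|\le Ch^{-n-|k|}$ for $|k|\le n$. It satisfies $\int_{\mathcal Y}L_h(x,u)q(u)\,du=q(x)$ for all polynomials $q$ of degree less than $\rho$.*

Part (ii) describes a boundary-corrected kernel of order $\rho$. An example is the equivalent kernel of a local polynomial fit with a smooth, compactly supported weight. The estimators are
$$\hat f(x,y)=\frac1T\sum_{j=1}^TL_h(x,y_j)L_h(y,y_{j+1}),\qquad \hat\pi(x)=\frac1T\sum_{j=1}^TL_h(x,y_j),$$
$$\hat K\phi(x)=\frac1{\hat\pi(x)}\int_{\mathcal Y}M(x,y)\phi(y)\hat f(x,y)\,dy,$$
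with $\hat K=0$ if $\hat\pi$ is not everywhere positive.

**Proposition 1** *Let Assumption 4 hold, $h\to0$ and $Th^{2n}\to\infty$. Then $\|\hat K-K\|=o_p(1)$ and, for every trace-class prior covariance $\Omega_0$,*
$$\|U\|+\|\hat B^*\hat B-S\|=O_p(\xi_T),\qquad \xi_T=T^{-1/2}+h^\rho+\frac1{Th^{2n}}.$$
*In particular, Assumption 3 holds if $Th^{2\rho}$ and $1/(Th^{4n})$ are bounded.*

This covers the choice $h\propto T^{-1/(2\rho)}$ of Simoni (2009) when $\rho\ge2n$. With one state variable, that is the original restriction $\rho\ge2$. Outside the scope of Proposition 1, Assumption 3 remains a hypothesis.

### 3.3 Comparison with the Rate Announced by Simoni (2009)

Theorem 3(ii) of Simoni (2009) asserts that $\mu_\alpha^{\mathcal F}\{p:\|p-p_*\|\ge\varepsilon_T\}=O_p(\gamma_T)$, where
$$\gamma_T=\alpha^{\frac\beta2}+\frac1{\alpha T}+\alpha^{\frac\beta2-1}\Big(\frac1T+h^{2\rho}\Big)^{\frac12}+\frac1{\alpha^3T}\Big(\frac1{Th^n}+h^{2\rho}\Big)^{\frac12}+\frac{\alpha^{\frac{\beta+1}2\wedge1}}{\alpha^2T}.$$
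The radius $\varepsilon_T$ is not specified there. One may insert the factor $\varepsilon_T^2$ that Chebyshev's inequality produces, or one may keep the radius fixed. We treat both readings. Note that, once $\tau\le1$,
$$\tau^\beta+\frac1{\alpha T}\le\tau^{\beta/2}+\frac1{\alpha T}\le\alpha^{\beta/2}\Big(1+\frac{h^\rho}\alpha\Big)+\frac1{\alpha T}\le\gamma_T.\tag{5}$$
Hence only the spread can prevent the announced rate.

**Theorem 2** *Let the hypotheses of Theorem 1(ii) hold.*

*(i) If $\operatorname{tr}V_\tau=O(\gamma_T)$, then $\varepsilon_T^2\,\mu_\alpha^{\mathcal F}\{p:\|p-p_*\|\ge\varepsilon_T\}=O_p(\gamma_T)$ for every positive sequence $\varepsilon_T$.*

*(ii) If $\|V_\tau\|\log^+(1/\gamma_T)\to0$, then $\mu_\alpha^{\mathcal F}\{p:\|p-p_*\|\ge\varepsilon\}=O_p(\gamma_T)$ for every fixed $\varepsilon>0$.*

*(iii) If $h^\rho=O(\alpha)$, the converses of (i) and (ii) both hold.*

By (3), the bandwidth $h\propto T^{-1/(2\rho)}$ satisfies the condition in (iii). For this bandwidth, Theorem 2 gives the announced rate, in either reading, in every case in which it is true.

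The condition in (ii) is mild. Suppose that $\Omega_0^a\le CS$ for some $a\ge1$, which follows from Assumption 8(i) of Simoni (2009). Then $W_\tau\le(I+\Omega_0^a/(C\tau))^{-1}$, so $\|V_\tau\|\le(C\tau)^{1/a}$. Since $\gamma_T\ge\tau^{\beta/2}$ by (5), the condition holds. It is not automatic, however.

**Proposition 2** *Let $\mathcal X$ be infinite dimensional and $H$ injective. There is a prior, with $\delta_*=0$, that satisfies Assumptions 1 and 2 and has the following property. If Assumption 3 and (3) hold and $h^\rho=O(\alpha)$, then for all large $T$ and all $\varepsilon>0$,*
$$\mu_\alpha^{\mathcal F}\{p:\|p-p_*\|\ge\varepsilon\}\ge c_0\exp\big\{-\zeta_T\,\varepsilon^2(\log(1/\tau))^{2/3}\big\},$$
*where $c_0>0$ is an absolute constant and $\zeta_T=O_p(1)$ does not depend on $\varepsilon$.*

For a concrete case, take
$$\mathcal Y=[1,2],\qquad f(x,y)\propto e^{xy},\qquad M(x,y)=\tfrac12\sqrt{x/y},$$
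which corresponds to square-root utility. Then $\|K\|\le1/\sqrt2$. If $K^*\psi=0$, the entire function $y\mapsto\int_1^2\sqrt x\,\psi(x)e^{xy}dx$ vanishes. All moments of $\sqrt x\,\psi$ are then zero, so $\psi=0$. Thus $H$ is injective.

Choose $\rho=\beta=2$, $h=T^{-1/4}$ and $\alpha=T^{-1/3}$. Assumption 3 holds by Proposition 1, and $\gamma_T$ and $\tau$ are both of order $T^{-1/3}$. With the prior of Proposition 2, the mass outside any fixed ball around $p_*$ decays more slowly than every power of $T$. The announced bound therefore fails for every bounded sequence $\varepsilon_T$. Nor is $\gamma_T$ a contraction radius, because the mass outside the ball of radius $\gamma_T^{1/2}$ is at least $c_0-o_p(1)$.

## 4 Conclusions

Under Assumptions 1–3 and (3), consistency of the regularized posterior and the rates for its mean and variance follow from one identity. The estimation of the operator enters the bias only by replacing $\alpha$ with $\alpha+h^\rho$. The rate of the whole distribution also depends on the spread, which is determined by the prior covariance and the operator. No smoothness condition on $p_*$ can control it.

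## 5 Appendix: Proofs

### 5.1 The Basic Estimate

Put
$$N=\alpha I+\hat\Sigma_T,\qquad D=\hat B^*(N+\hat B\hat B^*)^{-1},\qquad G=I-D\hat B.$$
Then $G$ is self-adjoint and $A_\alpha=\Omega_0^{1/2}D$. By (2) and Assumption 1, $\hat R-\hat Hp_0=\hat B\delta_*+U$, so
$$\hat p_\alpha-p_*=\Omega_0^{1/2}(DU-G\delta_*),\qquad \Omega_{\alpha,R}=\Omega_0^{1/2}G\,\Omega_0^{1/2}.\tag{6}$$
The definition of $D$ says that $D(N+\hat B\hat B^*)=\hat B^*$, that is,
$$G\hat B^*=DN.\tag{7}$$
We use this identity twice.

First multiply (7) on the right by $D^*$. This gives $G-G^2=DND^*\ge\alpha DD^*\ge0$. The function $s-s^2$ is nonnegative only on $[0,1]$ and never exceeds $1/4$. Hence
$$0\le G\le I,\qquad \|D\|\le\frac1{2\sqrt\alpha}.\tag{8}$$

Next multiply (7) on the right by $\hat B$. This gives $G\hat B^*\hat B=\alpha(I-G)+D\hat\Sigma_T\hat B$. Assumption 3 implies $\|\hat B\|=O_p(1)$, and so by (8)
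$$\|GS\|\le\alpha+\frac{\|\hat\Sigma_T\|\,\|\hat B\|}{2\sqrt\alpha}+\|\hat B^*\hat B-S\|=O_p\Big(\alpha+\frac1{T\sqrt\alpha}+\frac1{\sqrt T}+h^\rho\Big)=O_p(\tau).$$
The last step uses $\alpha^2T\to\infty$.

Therefore $\kappa:=\|GW_\tau^{-1}\|\le1+\|GS\|/\tau=O_p(1)$, and
$$\|Gx\|\le\kappa\,\|W_\tau x\|\qquad\text{for all }x\in\mathcal X.\tag{9}$$
The self-adjoint operator $W_\tau^{-1/2}GW_\tau^{-1/2}$ is similar to $GW_\tau^{-1}$. Its spectral radius, which equals its norm, is thus at most $\kappa$. So $G\le\kappa W_\tau$, and
$$0\le\Omega_{\alpha,R}\le\kappa V_\tau.\tag{10}$$

### 5.2 Proof of Corollary 1

By Assumption 2, $S$ is injective. The spectral theorem then gives $W_\tau x\to0$ for every $x$ as $\tau\to0$. For $0<\beta\le2$ it also gives
$$\|W_\tau S^{\beta/2}\|\le\sup_{s\ge0}\frac{\tau s^{\beta/2}}{\tau+s}\le\tau^{\beta/2}.$$
From (6), (8) and (9),
$$\|\hat p_\alpha-p_*\|\le\|\Omega_0\|^{1/2}\Big(\kappa\|W_\tau\delta_*\|+\frac{\|U\|}{2\sqrt\alpha}\Big),\qquad \|\Omega_{\alpha,R}\phi\|\le\|\Omega_0\|^{1/2}\kappa\,\|W_\tau\Omega_0^{1/2}\phi\|.$$
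Since $\|U\|^2/\alpha=O_p(1/(\alpha T))=o_p(1)$, this proves (i) and the last claim of (ii).

Let $(\omega_j,e_j)$ be the eigensystem of $\Omega_0$. Because $\sum_j\omega_j<\infty$ and $0\le W_\tau\le I$, dominated convergence gives
$$\operatorname{tr}V_\tau=\sum_j\omega_j\langle W_\tau e_j,e_j\rangle\to0.$$
With (10), this completes (ii). ∎

### 5.3 Proof of Theorem 1

By Chebyshev's inequality, for every $\varepsilon>0$,
$$\varepsilon^2\mu_\alpha^{\mathcal F}\{p:\|p-p_*\|\ge\varepsilon\}\le\mathcal E_T:=\int\|p-p_*\|^2d\mu_\alpha^{\mathcal F}(p)=\|\hat p_\alpha-p_*\|^2+\operatorname{tr}\Omega_{\alpha,R}.$$
Both parts now follow from Corollary 1. ∎

### 5.4 Proof of Theorem 2

Part (i) follows from Theorem 1(ii) and (5).

For the other parts, note that (7) gives $G(I+\hat B^*N^{-1}\hat B)=G+D\hat B=I$. So $G$ is invertible and $v:=\|\Omega_{\alpha,R}\|>0$. We use the elementary Gaussian bounds
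$$c_0\,e^{-\varepsilon^2/v}\le\mu_\alpha^{\mathcal F}\{p:\|p-p_*\|\ge\varepsilon\}\le e^{-(\varepsilon^2-4\mathcal E_T)/(8v)},\qquad c_0=\frac1{e\sqrt{2\pi}}.\tag{11}$$

For the lower bound, project $p-p_*$ on a leading unit eigenvector of $\Omega_{\alpha,R}$, with the sign that makes the mean nonnegative. Then use the fact that a standard normal variable exceeds $s\ge0$ with probability at least $(2\pi)^{-1/2}e^{-(s+1)^2/2}\ge c_0e^{-s^2}$.

For the upper bound, let $\lambda_j$ be the eigenvalues of $\Omega_{\alpha,R}$. Since $(1-s)^{-1/2}\le e^s$ on $[0,1/2]$,
$$\int e^{\|p-\hat p_\alpha\|^2/(4v)}d\mu_\alpha^{\mathcal F}(p)=\prod_j\Big(1-\frac{\lambda_j}{2v}\Big)^{-1/2}\le e^{\operatorname{tr}\Omega_{\alpha,R}/(2v)}.$$
Now use $\|p-p_*\|^2\le2\|p-\hat p_\alpha\|^2+2\|\hat p_\alpha-p_*\|^2$ and Markov's inequality.

*Part (ii).* With probability tending to one, $\mathcal E_T\le\varepsilon^2/8$ and $16\kappa\|V_\tau\|\log^+(1/\gamma_T)\le\varepsilon^2$. On this event, (10) and (11) bound the posterior mass by $\exp\{-\varepsilon^2/(16\kappa\|V_\tau\|)\}\le\gamma_T$.

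*Part (iii).* Let $\eta=\|\hat B^*\hat B-S\|$ and $\kappa'=(\tau+\eta)/\alpha$. If $h^\rho=O(\alpha)$, then $\kappa'=O_p(1)$. Moreover,
$$G^{-1}=I+\hat B^*N^{-1}\hat B\le I+\frac{S+\eta I}{\alpha}\le\kappa'W_\tau^{-1}.$$
Inversion reverses the order, so
$$V_\tau\le\kappa'\,\Omega_{\alpha,R}.\tag{12}$$
Fix $C$ such that the event $\{\kappa'\le C\}$ has probability at least $1/2$ for large $T$.

Under $\mu_\alpha^{\mathcal F}$, the variance of $\|p-p_*\|^2$ is
$$2\operatorname{tr}\Omega_{\alpha,R}^2+4\langle\Omega_{\alpha,R}(\hat p_\alpha-p_*),\hat p_\alpha-p_*\rangle\le2\mathcal E_T^2.$$
The Paley–Zygmund inequality thus gives $\mu_\alpha^{\mathcal F}\{p:\|p-p_*\|^2\ge\mathcal E_T/2\}\ge1/12$. Take $\varepsilon_T^2=\operatorname{tr}V_\tau/(2C)$. On $\{\kappa'\le C\}$, (12) gives $\varepsilon_T^2\le\mathcal E_T/2$. The conclusion of (i) therefore forces $\operatorname{tr}V_\tau=O(\gamma_T)$.

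Finally, suppose that $\|V_\tau\|\log^+(1/\gamma_T)\ge c>0$ along a subsequence. Since $\|V_\tau\|\to0$, we have $\gamma_T\to0$ along it. Take $\varepsilon^2=c/(2C)$. On $\{\kappa'\le C\}$, (11) and (12) show that the posterior mass is at least $c_0\gamma_T^{1/2}$. This contradicts the conclusion of (ii). ∎

### 5.5 Proof of Proposition 2

Let $(e_j)$ be an orthonormal basis. Since $H$ is compact, there are indices $j_1<j_2<\cdots$ with $\|He_{j_k}\|^2\le e^{-k^3}$. Take $p_0=p_*$ and $\Omega_0e_j=\omega_je_j$, where $\omega_{j_k}=k^{-2}$ and $\omega_j=2^{-j}$ for the other indices. This operator is injective and trace-class, so Assumptions 1 and 2 hold with $\delta_*=0$.

For $\tau<1$ let $k=\lceil(\log(1/\tau))^{1/3}\rceil$. Then $\langle Se_{j_k},e_{j_k}\rangle\le\tau$, and Jensen's inequality gives $\langle W_\tau e_{j_k},e_{j_k}\rangle\ge1/2$. Hence $\|V_\tau\|\ge1/(2k^2)$. By (12), $1/v\le2\kappa'k^2$, and the lower bound in (11) finishes the proof. ∎

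### 5.6 Proof of Proposition 1

The densities $f$ and $\pi$ are bounded above and away from zero. So the norm of $\mathcal X$ is equivalent to the Lebesgue $L^2$ norm, which we denote by $\|\cdot\|_2$.

*A variance bound.* For some $\theta\in(0,1)$ we can write $f=\theta\,\pi\otimes\pi+(1-\theta)f_1$, where $f_1$ is a density with both marginals equal to $\pi$. By Cauchy–Schwarz, the transition operator has norm at most $1-\theta$ on centered functions. By the Markov property, the correlation of $F(y_j,y_{j+1})$ at lag $k\ge1$ is then at most $(1-\theta)^{k-1}$ in absolute value. Hence
$$\operatorname{Var}\Big(\frac1T\sum_{j=1}^TF(y_j,y_{j+1})\Big)\le\frac CT\|F\|_2^2\qquad\text{for all }F\in L^2(\mathcal Y^2).\tag{13}$$

*The density estimators.* Let $g=(\hat f-f,\hat\pi-\pi)\in L^2(\mathcal Y^2)\times L^2(\mathcal Y)$ and $Z=g-\mathbb Eg$. Taylor's formula gives $\|\mathbb Eg\|_\infty\le Ch^\rho$. Applying (13) pointwise and integrating gives $\mathbb E\|Z\|_2^2\le C/(Th^{2n})$.

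The integrals of $|L_h|$ in each argument are bounded. By Schur's test, the operators with kernels $L_h$ and $L_h\otimes L_h$ are bounded on $L^2$, uniformly in $h$. So (13) also gives
$$\mathbb E\,\ell(Z)^2\le C\|\ell\|^2/T\qquad\text{for every bounded linear functional }\ell.\tag{14}$$

For $z=\hat\pi-\mathbb E\hat\pi$, Sobolev's inequality on cubes of side $h$ gives
$$\|z\|_\infty\le C\sum_{|k|\le n}h^{|k|-n/2}\|\partial^kz\|_2 ,$$
and (13) gives $\mathbb E\|\partial^kz\|_2^2\le CT^{-1}h^{-n-2|k|}$. Altogether,
$$\|g\|_2+\|\hat\pi-\pi\|_\infty=O_p(\nu_T),\qquad \nu_T=T^{-1/2}h^{-n}+h^\rho\to0 .$$
Note that $\nu_T^2=O(\xi_T)$.

*Linearization.* When $\hat\pi>0$, which has probability tending to one, we have exactly
$$\Delta:=\hat K-K=\frac{\pi}{\hat\pi}\,\Lambda(g).$$
Here $\Lambda(g)$ is the integral operator whose kernel with respect to $dy$ is
$$\frac{M(x,y)}{\pi(x)}\Big[g_1(x,y)-\frac{f(x,y)}{\pi(x)}\,g_2(x)\Big].$$
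The map $\Lambda$ is linear and $\|\Lambda(g)\|\le C\|g\|_2$. Thus $\|\Delta\|=O_p(\nu_T)$ and $\|\Delta-\Lambda(g)\|=O_p(\nu_T^2)$.

Let $P_1,P_2$ be fixed Hilbert–Schmidt operators and $(e_j)$ an orthonormal basis. By (14),
$$\mathbb E\|P_1^*\Lambda(Z)P_2\|_{HS}^2=\sum_{i,j}\mathbb E\langle\Lambda(Z)P_2e_j,P_1e_i\rangle^2\le\frac CT\|P_1\|_{HS}^2\|P_2\|_{HS}^2 .$$
Adding the bias and the remainder, we obtain
$$\|P_1^*\Delta P_2\|=O_p(T^{-1/2}+h^\rho+\nu_T^2)=O_p(\xi_T).\tag{15}$$

*Conclusion.* Substitute $\hat K=K+\Delta$ in
$$\hat B^*\hat B=\Omega_0^{1/2}(I-\hat K^*)\hat K\hat K^*(I-\hat K)\Omega_0^{1/2}$$
and expand. The terms without $\Delta$ or $\Delta^*$ add up to $S$. Since $\Omega_0^{1/2}$ is Hilbert–Schmidt, each term with one such factor has the form (15) or is the adjoint of such a term. The other terms are $O_p(\nu_T^2)$.

Finally, by (1) and (2),
$$U=\hat K^*\Delta(b+p_*)=K^*\Delta(b+p_*)+\Delta^*\Delta(b+p_*).$$
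The first term is covered by (15), with $P_1=K$ and $P_2$ of rank one. The second is $O_p(\nu_T^2)$.

If $Th^{2\rho}$ and $1/(Th^{4n})$ are bounded, then $\xi_T=O(T^{-1/2})$. Together with $\|\hat K\|=O_p(1)$, this gives Assumption 3. ∎
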